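\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\P{\mathbb P}\def\E{\mathbb E}\def\Q{\mathbb Q}
\def\HH{\mathbb H}\def\sC{\mathscr C}\def\sU{\mathscr U}
\def\d{\mathrm d}\def\e{\mathrm e}\def\si{\sigma}\def\ep{\varepsilon}\def\na{\nabla}
\def\Lip{\operatorname{Lip}}\def\tr{\operatorname{tr}}

\title{\bf Rigidity of Gaussian representations for periodic SDEs with irregular drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an SDE whose diffusion coefficient $\si$ is $C^2$, invertible and periodic, and whose drift is bounded measurable or, more generally, satisfies a Novikov condition of every order. We prove that its law on path space, with the uniform norm, is a bi-Lipschitz image of the law of such an equation with additive noise if and only if the Riemannian metric $(\si\si^*)^{-1}$ is flat. The map is allowed to anticipate. Flatness is already forced by a uniformly continuous, uniformly proper representation on any Gaussian space, and by an equicontinuous coupling of the solutions from all points of the torus. For periodic Lipschitz drifts, the law is a bi-Lipschitz image of Wiener measure exactly when the metric is flat. In dimension at least two, no weaker concave modulus of continuity of the drift suffices for this, even with additive noise.
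\end{abstract}

\section{Introduction}

A probability measure $P$ on a Polish metric space satisfies the transportation cost inequality $T_2(C)$ if
\[
\mathbb W_2(Q,P)^2\le 2C\,H(Q|P)
\]
for all probability measures $Q$, where $\mathbb W_2$ is the quadratic Wasserstein distance and $H$ is the relative entropy. The image of such a measure under a $K$-Lipschitz map satisfies $T_2(K^2C)$, see \cite[Lemma 2.1]{DGW}. A bi-Lipschitz map transfers the inequality in both directions, together with Poincar\'e, log-Sobolev and isoperimetric inequalities and estimates for small balls.

Talagrand \cite{T} proved $T_2$ for Gaussian measures. For Wiener measure see \cite{FU}, and for diffusions with Lipschitz coefficients see \cite{DGW,U}. In finite dimensions, large classes of measures are Lipschitz images of a Gaussian measure \cite{C,FMS}. On path space the transfer principle has been used, for instance, in \cite{BT,R}, and for adapted distances in \cite{BL}. Measurable drifts are treated in \cite{BMT}. Our starting point is the work of Suo, Yuan and Zhang \cite{SYZ}. They regard Zvonkin's transformation \cite{Z} as a bi-Lipschitz homeomorphism of path space, and use it to remove a Dini continuous drift from an equation with a $C^2$ elliptic diffusion coefficient. The resulting equation has multiplicative noise, and $T_2$ for it comes from a separate argument.

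It is natural to ask whether a further homeomorphism can remove the multiplicative noise as well. This would identify the law of the solution, as a metric measure space, with Wiener space. In one dimension Lamperti's change of variables makes the noise additive. For commuting vector fields the It\^o map is continuous in the uniform norm \cite{D,S}, while in general it depends on the L\'evy area \cite{L}. The last fact does not answer the question, because it concerns one particular map. Many maps send Wiener measure to the same law. One may rotate the noise in an adapted way \cite{CL}, and a general transport map need not respect time at all. We know of no earlier obstruction that applies to such maps.

We answer the question for periodic diffusion coefficients, with no continuity assumption on the drift. The noise can be made additive by a bi-Lipschitz homeomorphism of path space only if this can be done by a change of variables in $\R^d$, that is, only if the metric $(\si\si^*)^{-1}$ is flat (Theorem \ref{main}). For example, the law of the planar diffusion
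\[
\d X_t=\big(2+\sin(2\pi X^1_t)\big)\,\d W_t
\]
satisfies $T_2$, but it is not the image of any Gaussian measure under a homeomorphism that is uniformly continuous in both directions. When the noise is already additive, the drift gives a second, finer obstruction (Theorem \ref{drift}). It shows that in dimension $d\ge2$ there are H\"older drifts, of every exponent below one, for which the law is not a bi-Lipschitz image of a Gaussian measure. Without periodicity, a bounded geodesic rules out even maps that are bi-Lipschitz on bounded sets (Theorem \ref{local}).

The proofs compare the probabilities of very fast paths. In a Gaussian space, the points of cost at most a given level form a convex set. For a periodic diffusion, the cheapest fast paths follow minimal geodesics, and their lattice translates are equally cheap. Convexity fills the gaps between the translates by cheap paths, and Brouwer's theorem forces these paths to visit every part of the torus. We deduce that all geodesics are minimal. This is the setting of Hopf's conjecture, proved by Hopf \cite{H} for $d=2$ and by Burago and Ivanov \cite{BI} in general, and the last step of our proof is their argument. The estimates for fast paths are of Freidlin--Wentzell type \cite{FW}; see \cite{N} for periodic heat kernels. The use of critical subsolutions comes from weak KAM theory \cite{FS,AABZ}.

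Section 2 contains general facts on images of Gaussian measures. The results are stated in Section 3, and they are proved in Sections 4, 5 and 6.

\section{General results}

We work on the time interval $[0,1]$, to which any finite horizon reduces by scaling. Let $\sC=C([0,1];\R^d)$ with the uniform norm $\|\cdot\|$, and let $\sC_x$ be the set of paths starting at $x$. In any normed space, $B(w,r)$ is the closed ball. The symbols $o(\cdot)$ and $O(\cdot)$ refer to a parameter $v\to\infty$.

We call two probability measures \emph{comparable}, and write $P\asymp P'$, if for every $q\in(0,1)$ there is $C_q$ such that
\[
P(A)\le C_qP'(A)^q\quad\text{and}\quad P'(A)\le C_qP(A)^q
\]
for all measurable $A$. This is an equivalence relation, and it is preserved by taking images. By H\"older's inequality it holds when $P,P'$ are equivalent and both densities have moments of all orders. If $P\asymp P'$, then for any sets $A_v$ the quantities $v^{-2}\log P(A_v)$ and $v^{-2}\log P'(A_v)$ have the same upper limit and the same lower limit.

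A \emph{Gaussian space} $(E,\mu)$ is a separable Banach space with a centred Gaussian measure. Let $(\HH,|\cdot|_\HH)$ be its Cameron--Martin space, $\HH_1$ the unit ball of $\HH$, and $\mathcal N$ the standard normal distribution function. We use three classical inequalities \cite{Bo,B1,B2}. For $\delta>0$, $h\in\HH$, $t\ge0$, $w_0,w_1\in E$ and $s\in[0,1]$,
\begin{gather}
\mu(B(h,\delta))\ge \e^{-|h|_\HH^2/2}\mu(B(0,\delta))>0,\label{G1}\\
\mu(B(0,\delta))\ge\mathcal N(\alpha)\ \Longrightarrow\ \mu(B(0,\delta)+t\HH_1)\ge\mathcal N(\alpha+t),\label{G2}\\
\mu\big(B((1-s)w_0+sw_1,\delta)\big)\ge\mu(B(w_0,\delta))^{1-s}\mu(B(w_1,\delta))^s.\label{G3}
\end{gather}

\begin{lem}\label{gauss}
Let $\Psi:E\to\sC$ be Borel, $P\asymp\mu\circ\Psi^{-1}$ and $\delta>0$. Let $A_v\subset\sC$ be Borel sets.
\begin{enumerate}
\item[(1)] If $P(A_v)\ge\e^{-v^2/2-o(v^2)}$, then there are $w_v\in\Psi^{-1}(A_v)$ and $h_v\in\HH$ with $\|w_v-h_v\|\le\delta$ and $|h_v|_\HH\le v+o(v)$.
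\item[(2)] If $|h_v|_\HH\le\lambda v+o(v)$ and $\Psi(B(h_v,\delta))\subset A_v$, then $P(A_v)\ge\e^{-\lambda^2v^2/2-o(v^2)}$.
\end{enumerate}
\end{lem}

\begin{proof}
By comparability we may take $P=\mu\circ\Psi^{-1}$. Then (2) follows from \eqref{G1}. For (1), choose $\alpha\le0$ with $\mu(B(0,\delta))\ge\mathcal N(\alpha)$, and put $t=|\alpha|+\sqrt{2\log(1/P(A_v))}$. Since $1-\mathcal N(s)\le\frac12\e^{-s^2/2}$ for $s\ge0$, \eqref{G2} shows that the complement of $B(0,\delta)+t\HH_1$ has measure at most $P(A_v)/2$. Hence $\Psi^{-1}(A_v)$ meets $B(0,\delta)+t\HH_1$, and $t\le v+o(v)$.
\end{proof}

We say that $\Psi:E\to\sC$ is \emph{uniformly proper} if
\[
\sup\{\|w-w'\|:\ \|\Psi(w)-\Psi(w')\|\le R\}<\infty\qquad\text{for every }R>0.
\]
Such a map need not be injective. A bijection onto $\sC$ or $\sC_x$ with a uniformly continuous inverse is uniformly proper, as one sees by subdividing segments. The next proposition says that the gaps in a lattice of cheap paths can be filled, equicontinuously, by paths that are just as cheap.

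\begin{prp}\label{fill}
Let $\Psi:E\to\sC$ be uniformly continuous and uniformly proper, and let $P\asymp\mu\circ\Psi^{-1}$. There are a constant $D$ and an increasing function $\omega$ with $\omega(0+)=0$, both depending only on $\Psi$ and $d$, with the following property. Let $L\in\mathbb N$, and let $\gamma_{v,z}\in\sC$, $z\in[-L,L]^d$, satisfy $\|\gamma_{v,z}-\gamma_{v,z'}\|\le|z-z'|$ and
\[
P(B(\gamma_{v,m},1))\ge\e^{-v^2/2-o(v^2)},\qquad m\in\Z^d\cap[-L,L]^d.
\]
Then there are $\xi_{v,z}\in\sC$, $z\in[-L,L]^d$, such that
\begin{gather}
\|\xi_{v,z}-\gamma_{v,z}\|\le D,\qquad \|\xi_{v,z}-\xi_{v,z'}\|\le\omega(|z-z'|),\label{fill1}\\
\inf_zP(B(\xi_{v,z},r))\ge\e^{-v^2/2-o(v^2)}\qquad\text{for every }r>0.\label{fill2}
\end{gather}
\end{prp}

\begin{proof}
Let $\omega_\Psi$ be the modulus of continuity of $\Psi$. It is finite everywhere because $E$ is a normed space. Apply Lemma \ref{gauss}(1) with a $\delta$ for which $\omega_\Psi(\delta)\le1$. For each lattice point $m$ we obtain $h_m\in\HH$, depending on $v$, with
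\[
|h_m|_\HH\le v+o(v),\qquad\|\Psi(h_m)-\gamma_{v,m}\|\le2.
\]
If $m,m'$ are vertices of one unit cube, then $\|\Psi(h_m)-\Psi(h_{m'})\|\le4+\sqrt d$. Therefore $\|h_m-h_{m'}\|\le D_1$, where $D_1$ depends only on $\Psi$ and $d$. Set
\[
h_z=\sum_mh_m\prod_{i=1}^d(1-|z_i-m_i|)^+,\qquad\xi_{v,z}=\Psi(h_z).
\]
The point $h_z$ is a convex combination of the $h_m$ at the vertices of a unit cube containing $z$, and $z\mapsto h_z$ is $\sqrt dD_1$-Lipschitz. This gives \eqref{fill1} with $D=2+\sqrt d+\omega_\Psi(D_1)$ and $\omega(s)=\omega_\Psi(\sqrt dD_1s)$. By convexity, $\sup_z|h_z|_\HH\le v+o(v)$. Now \eqref{fill2} follows from Lemma \ref{gauss}(2), applied with a $\delta$ for which $\omega_\Psi(\delta)\le r$.
\end{proof}

For exact bi-Lipschitz images we have an inequality with no error term.

\begin{lem}\label{conc}
Suppose that $P=\mu\circ\Psi^{-1}$, where
\begin{equation}\label{bilip}
K^{-1}\|w-w'\|\le\|\Psi(w)-\Psi(w')\|\le K\|w-w'\|,\qquad w,w'\in E.
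\end{equation}
Then, for $\xi^0,\xi^1$ in the support of $P$, $r>0$ and $s\in[0,1]$,
\[
P\Big(B\big(\xi^0,K^2(s\|\xi^0-\xi^1\|+r)\big)\Big)\ge P(B(\xi^0,r))^{1-s}P(B(\xi^1,r))^s.
\]
\end{lem}

\begin{proof}
The set $\Psi(E)$ is closed and has full measure, so $\xi^i=\Psi(w_i)$ for some $w_i\in E$. We have $\Psi^{-1}(B(\xi^i,r))\subset B(w_i,Kr)$. Moreover $\Psi$ maps $B((1-s)w_0+sw_1,Kr)$ into the ball on the left-hand side. It remains to apply \eqref{G3}.
\end{proof}

\section{Rigidity for SDEs with irregular drifts}

Consider the equation
\begin{equation}\label{sde}
\d X_t=b(t,X_t)\,\d t+\si(X_t)\,\d W_t,\qquad X_0=x\in\R^d,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. We impose the following conditions.
\begin{enumerate}
\item[(A1)] $\si\in C^2(\R^d;\R^d\otimes\R^d)$ is invertible, and $\si,\si^{-1},\na\si,\na^2\si$ are bounded.
\item[(A2)] $b$ is Borel, and for every $x$ there is a weak solution of \eqref{sde} with
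\[
\E\exp\Big(\kappa\int_0^1|b(t,X_t)|^2\,\d t\Big)<\infty\qquad\text{for all }\kappa>0.
\]
\end{enumerate}
We denote the law of this solution by $\P^x$. Put $a=\si\si^*$. The Riemannian metric $g=a^{-1}$ gives a vector $\xi$ at $x$ the length $|\xi|_x=|\si(x)^{-1}\xi|$.

\begin{rem}
Under (A1), every bounded measurable drift satisfies (A2). So does $b=b_1+b_2$ with $b_1\in L^p(\R^d)$, $p>d\vee2$, and $b_2$ bounded. Indeed, Gaussian upper bounds and Khasminskii's lemma give the exponential moments for the driftless diffusion, and Girsanov's theorem and the Cauchy--Schwarz inequality carry them over.
\end{rem}

\subsection{Periodic diffusion coefficients}

Periodic will mean $\Z^d$-periodic. We call a periodic $\si$ \emph{flat} if there is a $C^3$ diffeomorphism $\Phi$ of $\R^d$, with periodic Jacobian matrix $\na\Phi$, such that $\na\Phi(x)\si(x)$ is orthogonal for all $x$. Then $\Phi$ is an isometry from $(\R^d,g)$ onto Euclidean space, so the curvature of $g$ vanishes.

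\begin{thm}\label{main}
Assume (A1) and (A2), and let $\si$ be periodic. The following are equivalent.
\begin{enumerate}
\item[(1)] $\si$ is flat.
\item[(2)] For every $x$, $\P^x$ is the image, under a bi-Lipschitz homeomorphism of $\sC$, of the law of an equation $\d Y_t=\tilde b(t,Y_t)\,\d t+\d W_t$ satisfying (A2).
\item[(3)] For some $x$, there are a Gaussian space $(E,\mu)$ and a uniformly continuous, uniformly proper map $\Psi:E\to\sC$ such that $\mu\circ\Psi^{-1}\asymp\P^x$.
\item[(4)] There are random paths $X^x$, $x\in\R^d$, on one probability space, and a deterministic increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$, such that the law of each $X^x$ is comparable to $\P^x$ and, almost surely,
\[
X^{x+k}=X^x+k,\qquad\|X^x-X^y\|\le\omega(|x-y|),\qquad x,y\in\R^d,\ k\in\Z^d.
\]
\end{enumerate}
If in addition $b$ is bounded, and periodic and Lipschitz in $x$ uniformly in $t$, these conditions are also equivalent to the following one.
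\begin{enumerate}
\item[(5)] There is a Lipschitz map $\Psi:\R^d\times\sC_0\to\sC$, with $\Psi(x+k,w)=\Psi(x,w)+k$ for $k\in\Z^d$, such that each $\Psi(x,\cdot)$ is a bi-Lipschitz bijection onto $\sC_x$ that sends Wiener measure to $\P^x$.
\end{enumerate}
\end{thm}

The main content of the theorem is that each of (3) and (4) implies (1). Neither condition involves a filtration, and both include the case where the laws are equal.

\begin{rem}
Condition (4) holds whenever the diffusion on the torus can be realised in law as a uniformly continuous function of the initial point and of some noise. No injectivity is needed. It matters that all initial points are coupled at once. Two Brownian motions on any smooth compact manifold can be coupled with an almost sure Lipschitz bound on their distance \cite{RS}.
\end{rem}

\begin{cor}
Let $d\ge2$, let $s\in C^2(\R^d)$ be positive, periodic and non-constant, and let $\si=sI$. For any bounded measurable $b$ and any $x$, the law $\P^x$ is not the image of a Gaussian measure under a uniformly continuous, uniformly proper map.
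\end{cor}

\begin{proof}
Otherwise the metric $s^{-2}I$ has zero scalar curvature. This means that $\log s$ is harmonic if $d=2$, and that $s^{1-d/2}$ is harmonic if $d\ge3$. A periodic harmonic function is constant.
\end{proof}

If $b$ is also H\"older continuous in $x$, uniformly in $t$, these laws satisfy $T_2$ for the uniform norm by \cite{SYZ}.

\subsection{Additive noise and non-Lipschitz drift}

When $\si=I$, the law $\P^x$ is comparable to the law of $x+W$. Whether it is exactly a bi-Lipschitz image of that law depends on the drift. For a function $F$ on $\R^d$, write
\[
|\na^+F|(y)=\limsup_{z\to y}\frac{(F(z)-F(y))^+}{|z-y|}.
\]

\begin{thm}\label{drift}
Let $\si=I$. Let $b:\R^d\to\R^d$ be bounded and uniformly continuous, with $b(\cdot+k)=b$ for some $k\in\R^d\setminus\{0\}$. Put
\[
e=\frac k{|k|},\qquad F(y)=\int_0^1e\cdot b(y+sk)\,\d s.
\]
Suppose that, for some $x$, $\P^x$ is the image of a Gaussian measure under a map satisfying \eqref{bilip}. Then
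\begin{equation}\label{slope}
F(y')-F(y)\le K^2\big(1+|\na^+F|(y)\big)|y'-y|,\qquad y\ne y'.
\end{equation}
\end{thm}

\begin{cor}\label{modulus}
Let $d\ge2$ and $\si=I$. Let $\phi:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\phi(0)=0$.
\begin{enumerate}
\item[(1)] If $\phi(r)/r$ is bounded, then for every bounded drift $b:\R^d\to\R^d$ with modulus of continuity $\phi$, each $\P^x$ is a bi-Lipschitz image of Wiener measure.
\item[(2)] Otherwise there is a periodic, divergence-free drift with modulus of continuity $\phi$ for which no $\P^x$ is a bi-Lipschitz image of any Gaussian measure.
\end{enumerate}
\end{cor}

\begin{proof}
In case (1) the It\^o map is bi-Lipschitz, by Gronwall's lemma. In case (2) take
\[
b(y)=\phi\Big(\frac{(\sin2\pi y_2)^+}{2\pi}\Big)e_1,\qquad k=e_1.
\]
This drift has modulus $\phi$ because $\phi$ is subadditive, and $F=e_1\cdot b$. For small $r>0$, $F$ vanishes near $y=-re_2$, while $F(re_2)\ge\phi(r/2)$. So \eqref{slope} would give $\phi(r/2)\le2K^2r$ for all small $r$, a contradiction.
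\end{proof}

\begin{rem}
For $\phi(r)=r^\alpha$ with $\alpha<1$, the homeomorphism of \cite{SYZ} turns the equation in (2) into one with Lipschitz coefficients and multiplicative noise. By the corollary, no bi-Lipschitz homeomorphism of path space turns it into one with Lipschitz drift and additive noise.
\end{rem}

\subsection{An obstruction on bounded sets}

The two theorems above use paths that travel far. The next one needs neither periodicity nor global bounds on the map.

\begin{thm}\label{local}
Assume (A1) and (A2), and suppose that $g$ has a bounded unit-speed geodesic $\zeta:[0,\infty)\to\R^d$. Let $(E,\mu)$ be a Gaussian space. Let $\Psi:E\to\sC$ be Lipschitz on bounded sets, and suppose that preimages of bounded sets are bounded. Then $\mu\circ\Psi^{-1}$ is not comparable to any $\P^x$.
\end{thm}

For $d\ge2$ such a geodesic exists if $\si(y)=|y|I$ on $\{1\le|y|\le2\}$, since $g$ is a cylinder metric there. The coefficient may equal $I$ outside a compact set.

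\begin{rem}
We leave two questions open. The first is whether, for a non-flat periodic $\si$ and one fixed $x$, the law $\P^x$ can be a Lipschitz image of Wiener measure under a map that is not uniformly proper. The second is whether, for a flat $\si$ and a general irregular drift, comparability in Theorem \ref{main}(3) can be improved to equality.
\end{rem}

\section{Proof of Theorem \ref{main}}

\subsection{Probabilities of fast paths}

In this subsection we assume only (A1) and (A2). Let $\P_0^x$ be the law of \eqref{sde} with $b=0$. It is unique because $\si$ is Lipschitz.

\begin{lem}\label{gir}
$\P^x\asymp\P^x_0$.
\end{lem}

\begin{proof}
Let $M_t=-\int_0^t\si(X_s)^{-1}b(s,X_s)\cdot\d W_s$ and $R=\exp(M_1-\frac12\langle M\rangle_1)$. For every real $q$, the Cauchy--Schwarz inequality and (A2) give
\[
\E R^q\le\big(\E\,\e^{(2q^2-q)\langle M\rangle_1}\big)^{1/2}<\infty.
\]
By Novikov's criterion and Girsanov's theorem, $X$ has law $\P_0^x$ under $R\,\d\P$. The measures $\P$ and $R\,\d\P$ are comparable, hence so are the two laws of $X$.
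\end{proof}

We may therefore take $b=0$ in every estimate with an error $o(v^2)$ in the exponent. Upper bounds will come from Bernstein's inequality: for a continuous local martingale $M$ with $M_0=0$,
\begin{equation}\label{bern}
\P(M_1\ge\alpha,\ \langle M\rangle_1\le\beta)\le\e^{-\alpha^2/(2\beta)},\qquad\alpha,\beta>0.
\end{equation}
Lower bounds will come from the next lemma.

\begin{lem}\label{lower}
Let $\gamma_v\in\sC_x$ be Lipschitz paths with $\int_0^1|\si(\gamma_v)^{-1}\dot\gamma_v|^2\,\d t\le v^2+o(v^2)$. Then, for every $r>0$,
\[
\P^x(B(\gamma_v,r))\ge\e^{-v^2/2-o(v^2)}.
\]
\end{lem}

\begin{proof}
Take $b=0$. Let $Z=X-\gamma_v$, $\tau=1\wedge\inf\{t:|Z_t|=r\}$ and
\[
\vartheta_t=\si(X_t)^{-1}\big(\dot\gamma_v(t)-\sqrt v\,Z_t\big)\mathbf 1_{\{t\le\tau\}}.
\]
For fixed $v$ this process is bounded. Let $\Q$ be the Girsanov measure under which $\tilde W=W-\int_0^\cdot\vartheta\,\d t$ is a Brownian motion. Up to time $\tau$,
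\[
\d Z_t=-\sqrt v\,Z_t\,\d t+\si(X_t)\,\d\tilde W_t.
\]
The drift of $|Z|^4$ is at most $-4\sqrt v|Z|^4+C|Z|^2\le C'/\sqrt v$. Hence $r^4\Q(|Z_\tau|=r)\le C'/\sqrt v$, and $\Q(\|Z\|\le r)\to1$.

By (A1), the operator norm of $\si(y)^{-1}\si(y')$ is at most $1+C|y-y'|$. Thus
\[
\int_0^1|\vartheta|^2\,\d t\le(1+Cr)^2v^2+o(v^2),
\]
with a deterministic error. In particular $\Q(\int_0^1\vartheta\cdot\d\tilde W\le v^{3/2})\to1$. It follows that
\[
\P(\|Z\|\le r)=\E_\Q\Big[\mathbf 1_{\{\|Z\|\le r\}}\e^{-\int_0^1\vartheta\cdot\d\tilde W-\frac12\int_0^1|\vartheta|^2\d t}\Big]\ge\e^{-(1+Cr)^2v^2/2-o(v^2)}.
\]
The left-hand side increases with $r$, so $r$ may be replaced by an arbitrarily small number on the right.
\end{proof}

\subsection{Calibrations}

From now on $\si$ is periodic. Let $\rho$ be the Riemannian distance of $g$, and let $\Lip(u)$ be the Lipschitz constant of $u$ with respect to $\rho$. The distance $\rho$ is invariant under $\Z^d$ and bi-Lipschitz equivalent to the Euclidean distance. Since $g$ is $C^2$, shortest curves are geodesics, and a geodesic is determined by its initial data and depends continuously on them.

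For $c\in\R^d$, let $\sU_c$ be the set of Lipschitz functions $u$ for which $u(y)-c\cdot y$ is periodic, and put
\[
N(c)=\inf_{u\in\sU_c}\Lip(u).
\]

\begin{lem}\label{norm}
The infimum is attained, $N$ is a norm, and for every $x$,
\[
N(c)=\sup_{k\in\Z^d\setminus\{0\}}\frac{c\cdot k}{\rho(x,x+k)}.
\]
\end{lem}

\begin{proof}
Denote the supremum by $N'$. It is a norm as a function of $c$. We have $N'\le N(c)$, because $u(x+k)-u(x)=c\cdot k$ for $u\in\sU_c$. Conversely, set
\[
u(y)=\inf_{k\in\Z^d}\{c\cdot k+N'\rho(x+k,y)\}.
\]
Since $c\cdot k+N'\rho(x+k,x)\ge0$, we have $u(y)\ge-N'\rho(x,y)$. So $u$ is finite, $\Lip(u)\le N'$ and $u\in\sU_c$.
\end{proof}

A \emph{calibration} of class $c$ is a function $u\in\sU_c$ with $\Lip(u)=N(c)=1$. The next proposition is the probabilistic core of the proof.

\begin{prp}\label{nowhere}
If condition (3) or (4) of Theorem \ref{main} holds, then no calibration is constant on a ball.
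\end{prp}

\begin{proof}
Suppose that a calibration $u$ of class $c$ is constant on the Euclidean ball $B(y_0,3r)$. Put $U=B(y_0,2r)+\Z^d$. For $\lambda>0$ and $\theta\in(0,1)$, let
\[
\Gamma_v(\lambda,\theta)=\Big\{\xi\in\sC:\ c\cdot(\xi(1)-\xi(0))\ge\lambda v,\ \int_0^1\mathbf 1_U(\xi(t))\,\d t\ge\theta\Big\}.
\]

\emph{Step 1: time spent in $U$ is costly.} We show that, for every $x$,
\begin{equation}\label{upper}
\P^x(\Gamma_v(\lambda,\theta))\le\exp\Big(-\frac{\lambda^2v^2}{2(1-\theta)}+o(v^2)\Big).
\end{equation}
Take $b=0$. Let $u_\delta$ be a mollification of $u$ at scale $\delta<r$. Since $|\si^*\na u|\le1$ almost everywhere, we have $|\si^*\na u_\delta|\le1+C\delta$. Also $\na u_\delta=0$ on $U$. The functions $u_\delta(y)-c\cdot y$ and $\na^2u_\delta$ are bounded. By It\^o's formula, the martingale $M_t=\int_0^t\na u_\delta(X_s)\cdot\si(X_s)\,\d W_s$ satisfies
\[
M_1\ge\lambda v-C_\delta,\qquad\langle M\rangle_1\le(1+C\delta)^2(1-\theta)
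\]
on the event $\{X\in\Gamma_v(\lambda,\theta)\}$. Apply \eqref{bern}, let $v\to\infty$, and then let $\delta\to0$.

\emph{Step 2: a lattice of cheap paths.} Fix $x$ and $\ep\in(0,\frac12)$. By Lemma \ref{norm} there is $k\ne0$ with $c\cdot k\ge(1-\ep)\ell$, where $\ell=\rho(x,x+k)$. Let $\zeta:[0,\ell]\to\R^d$ be a unit-speed shortest curve from $x$ to $x+k$, extended by $\zeta(s+\ell)=\zeta(s)+k$. Define
\[
\gamma_{v,z}(t)=\zeta(vt)+(vt\wedge1)z,\qquad z\in\R^d.
\]
Uniformly for $z$ in a bounded set,
\begin{equation}\label{disp}
c\cdot(\gamma_{v,z}(1)-\gamma_{v,z}(0))\ge(1-\ep)v-O(1).
\end{equation}
For $m\in\Z^d$, periodicity shows that $\gamma_{v,m}$ has Riemannian speed $v$ on $[1/v,1]$. Its speed on $[0,1/v]$ is $O(v)$. So Lemma \ref{lower} gives
\begin{equation}\label{cheap}
\P^x(B(\gamma_{v,m},1))\ge\e^{-v^2/2-o(v^2)}.
\end{equation}
In each of the two cases we shall find $\theta\in(0,1)$, independent of $\ep$, such that
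\begin{equation}\label{contra}
(1-2\ep)^2\le1-\theta.
\end{equation}
Letting $\ep\to0$ then gives a contradiction.

\emph{Step 3: the case of condition (3).} Let $x$ and $\Psi$ be as in (3). Take $D$ and $\omega$ from Proposition \ref{fill}, and fix an integer $L\ge D+1$. Choose $\delta>0$ with $\omega(\delta)\le r$ and a finite $\delta$-net $\Sigma$ of $[-L,L]^d$. Put $\theta=1/(2|\Sigma|)$. None of these choices depends on $\ep$ or $v$. By \eqref{cheap}, Proposition \ref{fill} provides paths $\xi_{v,z}$.

Fix $t\in[1/v,1]$. The continuous map $G(z)=\xi_{v,z}(t)-\zeta(vt)$ satisfies $|G(z)-z|\le D$. For $p\in[0,1]^d$, the map $z\mapsto p+z-G(z)$ sends $[-L,L]^d$ into itself. By Brouwer's theorem, $G$ therefore takes every value in $[0,1]^d$. Hence $\xi_{v,z}(t)\in y_0+\Z^d$ for some $z$, and $\xi_{v,z}(t)\in B(y_0,r)+\Z^d$ for some $z\in\Sigma$.

For $v\ge2$, it follows that there is one $z=z(v)\in\Sigma$ for which $\xi_{v,z}$ spends time at least $\theta$ in $B(y_0,r)+\Z^d$. Together with \eqref{fill1} and \eqref{disp}, this gives
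\[
B(\xi_{v,z(v)},r)\subset\Gamma_v(1-2\ep,\theta)
\]
for large $v$. Comparing \eqref{fill2} with \eqref{upper}, we obtain \eqref{contra}.

\emph{Step 4: the case of condition (4).} Use Step 2 with $x=0$. Choose $\delta>0$ with $\omega(\delta)\le r$ and a finite $\delta$-net $\Sigma$ of $[0,1]^d$. Put $\theta=1/(2|\Sigma|)$.

Almost surely, for every $t$, the map $y\mapsto X^y_t-y$ is continuous and periodic, hence bounded. By Brouwer's theorem, $y\mapsto X_t^y$ is onto. So for every $t$ there is $y\in\Sigma$ with $X^y_t\in U$, and one of the paths $X^y$, $y\in\Sigma$, spends time at least $\theta$ in $U$. All these paths lie within $\omega(\sqrt d)$ of $X^0$. By \eqref{disp}, for large $v$ and up to a null set,
\[
\{X^0\in B(\gamma_{v,0},1)\}\subset\bigcup_{y\in\Sigma}\{X^y\in\Gamma_v(1-2\ep,\theta)\}.
\]
The estimates \eqref{cheap} and \eqref{upper} pass to comparable laws, and they give \eqref{contra}.
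\end{proof}

\subsection{From calibrations to flatness}

This subsection is deterministic. Steps 1 and 2 below adapt standard arguments of weak KAM theory. Step 4 is the argument of Burago and Ivanov \cite{BI}, which we include in order to obtain $\Phi$ for a metric that is only $C^2$.

\begin{prp}\label{flat}
If no calibration is constant on a ball, then $\si$ is flat.
\end{prp}

\begin{proof}
We say that $u$ \emph{calibrates} a unit-speed geodesic $\gamma:\R\to\R^d$ if $u(\gamma(t))=u(\gamma(0))+t$ for all $t$.

\emph{Step 1: each calibration $u$ calibrates a geodesic through each point $x$.} Choose $s>0$ such that $\rho(y,y+k)\ge2s$ for all $y$ and all $k\in\Z^d\setminus\{0\}$. Put
\[
\delta=s-\max_{\rho(x,y)\le s}(u(y)-u(x))\in[0,s],
\]
and suppose that $\delta>0$. Following a shortest curve from $x$, we see that $u(y)\le u(x)+\rho(x,y)-\delta$ whenever $\rho(x,y)\ge s$. For $k\in\Z^d$ define
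\[
\psi_k(y)=u(x+k)-\frac\delta2+\Big(\rho(x+k,y)-\frac\delta2\Big)^+.
\]
Then $\psi_k(y)\ge u(y)$ whenever $\rho(x+k,y)\ge s$. So $\tilde u=u\wedge\inf_k\psi_k$ is finite, and it is a calibration of the same class as $u$. If $\rho(x,y)<\delta/2$, then $\psi_0(y)=u(x)-\delta/2<u(y)$, while $\psi_k(y)\ge u(y)$ for $k\ne0$. Thus $\tilde u$ is constant near $x$, contrary to the hypothesis.

Hence $\delta=0$, and $u$ increases at unit rate along a curve of length $s$ starting at $x$. We iterate this, and apply the same argument to the calibration $-u$. The result is a unit-speed curve $\gamma:\R\to\R^d$ with $\gamma(0)=x$ and $u(\gamma(t))=u(x)+t$. Since $\Lip(u)=1$, this curve is a shortest curve between any two of its points, so it is a geodesic.

\emph{Step 2: calibrations are $C^1$.} Let $\xi=\dot\gamma(0)$. For $z\in\R^d$ and $t,\ep>0$,
\[
\ep t-\rho(x+\ep z,\gamma(\ep t))\le u(x+\ep z)-u(x)\le\rho(x+\ep z,\gamma(-\ep t))-\ep t.
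\]
Divide by $\ep$ and let $\ep\to0$. The outer terms tend to $t-|z-t\xi|_x$ and $|z+t\xi|_x-t$, uniformly for $|z|\le1$. As $t\to\infty$, both of these tend to $z\cdot a(x)^{-1}\xi$, again uniformly. So $u$ is differentiable at $x$, and
\begin{equation}\label{grad}
a(x)\na u(x)=\dot\gamma(0),\qquad|\si^*(x)\na u(x)|=1.
\end{equation}
This holds for every geodesic through $x$ that $u$ calibrates.

Suppose now that calibrations $u_n$ converge locally uniformly to a calibration $u$, and that $x_n\to x$. Let $\gamma_n$ be calibrated by $u_n$, with $\gamma_n(0)=x_n$. Along any subsequence on which $\dot\gamma_n(0)$ converges, $\gamma_n$ tends to a geodesic calibrated by $u$. By \eqref{grad},
\begin{equation}\label{cont}
\na u_n(x_n)\to\na u(x).
\end{equation}
Taking $u_n=u$ shows that $u\in C^1$.

\emph{Step 3: every unit-speed geodesic is calibrated.} The average of two calibrations of class $c$ is again one. By \eqref{grad} and strict convexity of the Euclidean ball, the two have the same gradient. So for $N(c)=1$ there is exactly one calibration $u_c$ of class $c$ with $u_c(0)=0$. Uniqueness gives $u_{-c}=-u_c$. Together with the Arzel\`a--Ascoli theorem, it also shows that $c\mapsto u_c$ is continuous for locally uniform convergence.

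Fix $x$. By \eqref{grad} and \eqref{cont}, $c\mapsto\si^*(x)\na u_c(x)$ is a continuous odd map from the sphere $\{N=1\}$ to the Euclidean unit sphere. By the Borsuk--Ulam theorem it is onto. Thus every $\xi$ with $|\xi|_x=1$ equals $a(x)\na u_c(x)$ for some $c$. By Step 1 and \eqref{grad}, $u_c$ calibrates the geodesic with initial data $(x,\xi)$.

\emph{Step 4: averaging over the geodesic flow.} Let $\mathfrak m$ be the normalised Liouville measure on the unit tangent bundle of $\R^d/\Z^d$. It has full support and is invariant under the geodesic flow. Conditionally on $x$, the vector $\si(x)^{-1}\xi$ is uniform on the Euclidean sphere. By Birkhoff's theorem, the rotation vector
\[
R(x,\xi)=\lim_{t\to\infty}\frac{\gamma(t)-x}t
\]
of the geodesic $\gamma$ with initial data $(x,\xi)$ exists $\mathfrak m$-almost everywhere. Let $N^*$ be the norm dual to $N$. If $u_c$ calibrates $\gamma$, then $c\cdot R=1$. So Step 3 gives $N^*(R)\ge1$.

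We apply John's theorem \cite{J} to the ellipsoid of largest volume in the unit ball of $N^*$. It provides a symmetric positive definite matrix $S$, finitely many vectors $c_i$ and weights $\lambda_i>0$ such that
\[
N^*(y)\le|Sy|,\qquad N(c_i)=1,\qquad S^2=\sum_i\lambda_ic_i\otimes c_i,\qquad\sum_i\lambda_i=d.
\]
Let $f_i(x,\xi)=\na u_{c_i}(x)\cdot\xi$. By \eqref{grad}, $\int f_i^2\,\d\mathfrak m=1/d$. The time average of $f_i$ along the flow is $c_i\cdot R$. Hence $c_i\cdot R$ is the conditional expectation of $f_i$ given the invariant $\si$-field, and
\[
1\le\int|SR|^2\,\d\mathfrak m=\sum_i\lambda_i\int(c_i\cdot R)^2\,\d\mathfrak m\le\sum_i\lambda_i\int f_i^2\,\d\mathfrak m=1.
\]
Equality holds throughout. Therefore $|SR|=1$ and $f_i=c_i\cdot R$ almost everywhere. Define
\[
\Phi=S^{-1}\sum_i\lambda_iu_{c_i}c_i.
\]
Then $\na\Phi(x)\xi=SR(x,\xi)$ almost everywhere. By continuity, $|\na\Phi(x)\xi|=1$ whenever $|\xi|_x=1$. Thus $\na\Phi\,\si$ is orthogonal. The matrix $\na\Phi$ is periodic and has a bounded inverse, so $\Phi$ is a $C^1$ diffeomorphism by Hadamard's theorem.

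Finally, $\Phi$ is an isometry onto Euclidean space. Its components are therefore weakly harmonic for $g$, and they are $C^2$ by Schauder theory. Differentiating $(\na\Phi)^*\na\Phi=g$ gives $\partial_i\partial_j\Phi=\sum_l\Gamma^l_{ij}\partial_l\Phi$, where the Christoffel symbols $\Gamma_{ij}^l$ are $C^1$. Hence $\Phi\in C^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Propositions \ref{nowhere} and \ref{flat} show that each of (3) and (4) implies (1).

Assume (1). The first three derivatives of $\Phi$ are periodic, hence bounded, and $\Phi$ is bi-Lipschitz. The process $\bar W=\int_0^\cdot(\na\Phi\,\si)(X_s)\,\d W_s$ is a Brownian motion, and $Y=\Phi(X)$ solves
\[
\d Y_t=\tilde b(t,Y_t)\,\d t+\d\bar W_t,\qquad\tilde b(t,\cdot)=\Big(\na\Phi\,b(t,\cdot)+\frac12\tr(a\na^2\Phi)\Big)\circ\Phi^{-1}.
\]
This equation satisfies (A2), because $|\tilde b(t,Y_t)|\le C(1+|b(t,X_t)|)$. The map $\xi\mapsto\Phi^{-1}\circ\xi$ is a bi-Lipschitz homeomorphism of $\sC$, so (2) holds. Next, (2) implies (3). Indeed, by Lemma \ref{gir}, the law of an equation with additive noise satisfying (A2) is comparable to a translate of Wiener measure.

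Assume (1) again, and let $b$ be bounded, periodic and Lipschitz. Then $\tilde b$ is bounded and Lipschitz in space. For $w\in\sC_0$, let $y$ be the solution of
\[
y(t)=\Phi(x)+\int_0^t\tilde b(s,y(s))\,\d s+w(t),
\]
and put $\Psi(x,w)=\Phi^{-1}\circ y$. This map is Lipschitz by Gronwall's lemma, and $X=\Psi(x,\bar W)$. The equation also expresses $w$ as a Lipschitz function of $y$, so $\Psi(x,\cdot)$ is a bi-Lipschitz bijection onto $\sC_x$. For $k\in\Z^d$, the vector $\Phi(x+k)-\Phi(x)$ does not depend on $x$ and is a period of $\tilde b$. Hence $\Psi(x+k,w)=\Psi(x,w)+k$. This proves (5), and (5) clearly implies (3).

It remains to deduce (4) from (1) for a general drift. Take the map $\Psi$ just constructed for $b=0$, and set $X^x=\Psi(x,W)$. The law of $X^x$ is $\P^x_0$, which is comparable to $\P^x$ by Lemma \ref{gir}.
\end{proof}

\section{Proof of Theorem \ref{drift}}

The drift does not affect the term of order $v^2$ in the cost of a fast path. We now compute the term of order $v$. Let $\iota(t)=te$, and define the uniformly continuous functional
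\[
J(\eta)=e\cdot(\eta(1)-x)-\int_0^1F(\eta(t))\,\d t,\qquad\eta\in\sC.
\]
Note that $F$ is invariant under translations in the direction $e$.

\begin{lem}\label{second}
If $A=B(\eta,r)$ with $\eta\in\sC_x$ and $r>0$, then
\[
-v\sup_AJ-o(v)\le\frac{v^2}2+\log\P^x(A+v\iota)\le-v\inf_AJ+o(v).
\]
\end{lem}

\begin{proof}
Let $\beta=x+W$ and $Y=\beta+v\iota$. The Girsanov and Cameron--Martin formulas give
\begin{align*}
\P^x(A+v\iota)=\e^{-v^2/2}\,\E\Big[\mathbf 1_A(\beta)\exp\Big(&-v\,e\cdot W_1+v\int_0^1e\cdot b(Y_t)\,\d t\\
&+\int_0^1b(Y_t)\cdot\d W_t-\frac12\int_0^1|b(Y_t)|^2\,\d t\Big)\Big].
\end{align*}
Fix $\ep>0$, and let $f$ be a mollification of $e\cdot b$ with $|f-e\cdot b|\le\ep$. Put
\[
\bar f(y)=\int_0^1f(y+sk)\,\d s,\qquad\psi(y)=|k|\int_0^1sf(y+sk)\,\d s.
\]
Then $|\bar f-F|\le\ep$, and $\psi$ is bounded together with its derivatives. Integration by parts gives $e\cdot\na\psi=f-\bar f$. By It\^o's formula,
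\[
v\int_0^1(f-\bar f)(Y_t)\,\d t=\psi(Y_1)-\psi(x)-\int_0^1\na\psi(Y_t)\cdot\d W_t-\frac12\int_0^1\Delta\psi(Y_t)\,\d t.
\]
Since $F(Y_t)=F(\beta_t)$, the exponent inside the expectation differs by at most $2\ep v$ from $-vJ(\beta)+\Theta_v$. Here $\Theta_v$ is the sum of a bounded variable and a stochastic integral with bounded integrand, with bounds independent of $v$. Thus $\E\,\e^{\pm\Theta_v}\le C_\ep$, and the Cauchy--Schwarz inequality gives
\[
C_\ep^{-1}\P(\beta\in A)^2\le\E\big[\mathbf 1_A(\beta)\e^{\Theta_v}\big]\le C_\ep.
\]
The lemma follows, because $\P(\beta\in A)>0$ and $\ep$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{drift}]
Both $F$ and $|\na^+F|$ are invariant in the direction $e$. Projecting onto the hyperplane $x+e^\perp$, we may assume that $y$ and $y'$ lie in it and that $\ell=|y-y'|>0$. For $\tau\in(0,1)$, let
\[
\eta^0(t)=x+\Big(\frac t\tau\wedge1\Big)(y-x),\qquad\eta^1(t)=x+\Big(\frac t\tau\wedge1\Big)(y'-x).
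\]
Then $\|\eta^0-\eta^1\|=\ell$. The support of $\P^x$ is $\sC_x$, so Lemma \ref{conc} applies to $\xi^i=\eta^i+v\iota$. Take logarithms and use Lemma \ref{second}. The terms $v^2/2$ cancel. Dividing by $v$, letting $v\to\infty$ and then $r\to0$, we get
\begin{equation}\label{J}
\inf_{B(\eta^0,K^2s\ell)}J\le(1-s)J(\eta^0)+sJ(\eta^1),\qquad s\in(0,1).
\end{equation}
The left-hand side of \eqref{J} is at least
\[
-K^2s\ell-\sup_{B(y,K^2s\ell)}F-2\tau\sup|F|.
\]
The right-hand side is at most $-(1-s)F(y)-sF(y')+2\tau\sup|F|$. Letting $\tau\to0$ yields
\[
s\big(F(y')-F(y)\big)\le K^2s\ell+\sup_{B(y,K^2s\ell)}F-F(y).
\]
Divide by $s$ and let $s\to0$ to obtain \eqref{slope}.
\end{proof}

\section{Proof of Theorem \ref{local}}

In a bounded part of a Gaussian space, a displacement of order $\delta$ can lower the cost by the factor $(1-\delta)^2$. Near a geodesic the relative gain is only of order $\delta^2$. To make this precise, fix $x$ and put
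\[
\gamma_v(t)=\zeta(vt)+(1-vt)^+(x-\zeta(0)),\qquad v\ge1.
\]
These paths form a bounded subset of $\sC_x$, and they satisfy the hypothesis of Lemma \ref{lower}.

\begin{lem}\label{tube}
There is $C>0$ such that, for all small $r>0$,
\[
\P^x(B(\gamma_v,r))\le\e^{-(1-Cr^2)v^2/2+o(v^2)}.
\]
\end{lem}

\begin{proof}
Take $b=0$. Let $\mathcal H(y,p)=\frac12p\cdot a(y)p$ and $p(s)=a(\zeta(s))^{-1}\dot\zeta(s)$. Since $\zeta$ is a unit-speed geodesic,
\[
\dot\zeta=\na_p\mathcal H(\zeta,p),\qquad\dot p=-\na_y\mathcal H(\zeta,p),\qquad p\cdot\dot\zeta=1.
\]
The symmetric matrix
\[
G=\dot p\otimes p+p\otimes\dot p-(\dot p\cdot\dot\zeta)\,p\otimes p
\]
satisfies $G\dot\zeta=\dot p$. By (A1), $G$ and $\dot G$ are bounded. Define
\[
u(s,y)=p(s)\cdot z+\frac12z\cdot G(s)z,\qquad z=y-\zeta(s).
\]
Expand $\partial_su$ and $\mathcal H(y,\na u)$ in $z$. In both expansions the linear term is a multiple of $(G\dot\zeta-\dot p)\cdot z$, so it vanishes. Hence, for $|z|\le1$ and uniformly in $s$,
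\[
|\partial_su+1|\le C|z|^2,\qquad|\si^*(y)\na u|^2\le1+C|z|^2.
\]
Let $M_t=\int_0^t\mathbf 1_{\{s\ge1/v\}}\na u(vs,X_s)\cdot\si(X_s)\,\d W_s$. On the event $\{X\in B(\gamma_v,r)\}$ we have $|X_t-\zeta(vt)|\le r$ for $t\ge1/v$. On this event, It\^o's formula for $u(vt,X_t)$ gives
\[
M_1\ge(1-Cr^2)v-C,\qquad\langle M\rangle_1\le1+Cr^2.
\]
The lemma follows from \eqref{bern}, with a larger $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Suppose that $\mu\circ\Psi^{-1}\asymp\P^x$. Choose $R$ such that $\Psi^{-1}(B(\gamma_v,1))\subset B(0,R)$ for all $v$, and let $K$ be the Lipschitz constant of $\Psi$ on $B(0,R+2)$. Fix a small $\delta\in(0,1)$. By Lemmas \ref{lower} and \ref{gauss}(1), there are $w_v\in\Psi^{-1}(B(\gamma_v,\delta))$ and $h_v\in\HH$ with
\[
\|w_v-h_v\|\le\delta,\qquad|h_v|_\HH\le v+o(v).
\]
In particular $\|h_v\|\le R+1$. The ball $B((1-\delta)h_v,\delta)$ lies in $B(0,R+2)$, and each of its points is within $(R+3)\delta$ of $w_v$. So $\Psi$ maps this ball into $B(\gamma_v,K'\delta)$, where $K'=1+K(R+3)$. By Lemma \ref{gauss}(2),
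\[
\P^x(B(\gamma_v,K'\delta))\ge\e^{-(1-\delta)^2v^2/2-o(v^2)}.
\]
Comparing with Lemma \ref{tube}, we get $1-C(K'\delta)^2\le(1-\delta)^2$. The constants $C$ and $K'$ do not depend on $\delta$, so this is false for small $\delta$.
\end{proof}

\end{document}
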